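# THE MAXIMUM REGRET OF CONFIDENCE SETS FOR TREATMENT ASSIGNMENT POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rai (2018) constructs a confidence set for the welfare-maximizing policy and measures its size by its maximum regret, the welfare loss of the worst policy it contains. I study how far this loss can be reduced. The analysis is local asymptotic minimax, for a fixed VC class under Rai's regularity conditions. Let $w$ be the expected supremum of the limiting welfare process over the policies that are optimal at the centering distribution. Every valid confidence set has worst-case maximum regret at least $w/\sqrt n$, and Rai's set has at most $2w/\sqrt n$, up to terms of the order of a standard error of a welfare difference. Both constants are sharp. Consider policies that treat at most $k$ of $d$ equally likely and equally noisy cells, near a distribution with no treatment effect. Let $d\to\infty$ after $n\to\infty$, with $\log k/\log d\to\beta$. The normalized minimax value is asymptotic to $w$ if and only if $\beta=1$, and to $2w$ if and only if $\beta=0$. Rai's set has $2w$ whenever $k=o(d)$. Thus it can be improved by a factor of two for some classes and not at all, to first order, for others.

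## 1. Introduction

A confidence set for the optimal treatment assignment policy lists the policies that the data cannot rule out. A policymaker who regards all of them as acceptable needs to know how much welfare is lost under the worst one. Rai (2018) calls this quantity the maximum regret and reports it in simulations in place of the length of an interval. Rai's set is uniformly valid, and it excludes any given policy whose regret is of larger order than $n^{-1/2}$. These results leave open whether another valid set could be much smaller. In this paper, I answer this question in the local asymptotic minimax sense.

The first result holds for every policy class and centering distribution that satisfy Rai's assumptions, provided optimal policies exist and the model contains the local perturbations. Let $w$ be the Gaussian width of the optimal policies, and let $\sigma$ be the largest asymptotic standard deviation of a welfare difference between two of them. Up to multiples of $\sigma$ and Rai's arbitrarily small adjustment term, the normalized maximum regret is at least $w$ for every valid set and at most $2w$ for Rai's set. The lower bound comes from exchanging signal and noise: a valid set must usually contain the policy that would be optimal if the noise were the signal.

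The second result shows that the gap between $w$ and $2w$ is real. I consider $d$ homogeneous covariate cells, of which at most $k=d^{\beta+o(1)}$ may be treated, near a distribution with no treatment effect. As $d$ grows, the minimax value is asymptotic to $2w$ exactly when $\beta=0$ and to $w$ exactly when $\beta=1$. For $\beta<1$, its relative excess over $w$ is of order $\sqrt{1-\beta}$. Rai's set is therefore asymptotically minimax under a very tight capacity constraint. Under a mild constraint such as $k\approx d/\log d$, I construct a uniformly valid randomized set with asymptotically half its maximum regret.

### 1.1. Related literature

Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound the regret of a single estimated policy from below, at a least favorable covariate distribution. Such bounds carry over to confidence sets, but they give the order of magnitude only. The constant found here is larger than the one for point estimation; see Remark 4. Bastani et al. (2026) compare the sample complexities of several policy learning problems with discrete covariates.

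Confidence sets for the best of finitely many populations go back to Gupta (1965), and Berger (1979) proves minimaxity of classical rules when the loss is the size of the set. Kim and Ramdas (2025) find local minimax separation rates for excluding a given candidate. Takatsu and Kuchibhotla (2025) bound the diameter of sample-splitting confidence sets for general optimizers. Li et al. (2024) eliminate policies by comparison with a lower confidence bound for the maximum welfare, and Ponomarev and Semenova (2024) study such lower bounds. I am not aware of an earlier result giving minimax constants for the maximum regret of a confidence set.

The proof of the second result adapts two devices from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). These are unbiased estimation of a smooth approximation, and pairs of priors that agree at low frequencies. One-sided versions of such priors appear in Juditsky and Nemirovski (2002) and Blanchard et al. (2018). For small $\beta$, I use the detection boundary of Ingster (1997). The exchange argument is a form of Gaussian symmetrization.

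Section 2 gives the setup and an overview, and section 3 states the results. The appendices contain the proofs.

## 2. Preliminaries

### 2.1. The setup

The data are $n$ independent copies of $(Y,D,X)\sim P\in\mathcal P$, where $Y$ is the outcome, $D$ is a binary treatment, and $X$ collects the covariates. Let $e(x)=P(D=1\mid X=x)$ and $m_j(x)=E_P[Y\mid D=j,X=x]$. A policy $G\in\mathcal G$ treats those with $X\in G$. Its welfare and regret are

$$W_P(G)=E_P[m_1(X)1_G(X)+m_0(X)1_{G^c}(X)],\qquad R_P(G)=\sup_{G'\in\mathcal G}W_P(G')-W_P(G).$$

The *maximum regret* of $C\subset\mathcal G$ is $R_P(C)=\sup_{G\in C}R_P(G)$, taken to be zero if $C$ is empty. A sequence $C=(C_n)$ of possibly randomized confidence sets is *valid* if $\liminf_n P_n(G_n\in C_n)\ge1-\alpha$ whenever $P_n\in\mathcal P$ and $G_n$ maximizes $W_{P_n}$.

The influence function of $W_P(G)$ is

$$s_G=\Big\{m_1+\frac{D(Y-m_1)}{e}\Big\}1_G+\Big\{m_0+\frac{(1-D)(Y-m_0)}{1-e}\Big\}1_{G^c}-W_P(G).$$

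Let $\hat W$ be the corresponding doubly robust estimator, and let $\hat Z_n$ be the multiplier bootstrap process of the estimated $s_G$ with standard normal weights. Take $\epsilon_n\to0$ with $\epsilon_n\sqrt n\to\infty$. Let $\hat c_G$ be the $1-\alpha+\delta$ bootstrap quantile of

$$\hat\psi_G=\epsilon_n^{-1}\{\sup_{\mathcal G}(\hat W+\epsilon_n\hat Z_n)-\sup_{\mathcal G}\hat W\}-\hat Z_n(G).$$

Rai's confidence set, with the $\sqrt n$ normalization used in the proof of Rai's Theorem 3, is

$$\hat{\mathcal G}=\{G\in\mathcal G:\sqrt n\,(\sup_{\mathcal G}\hat W-\hat W(G))\le\hat c_G+\delta\}.$$

I compare confidence sets near a fixed $P_0\in\mathcal P$. Let $\mathcal H$ consist of the functions $g=g_x(X)+g_y(Y,D,X)$ with $g_x,g_y$ bounded, $E_0[g_x]=0$ and $E_0[g_y\mid D,X]=0$. For large $n$, define

$$dP_{g,n}=(1+g_x/\sqrt n)(1+g_y/\sqrt n)\,dP_0 .$$

These perturbations preserve the propensity score, so the lower bounds also cover experiments in which it is known. Put

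$$\Pi_C(r)=\sup_{g\in\mathcal H}\limsup_{n\to\infty}P_{g,n}\big(\sqrt n\,R_{P_{g,n}}(C_n)>r\big),$$

$$\rho(C)=\inf\{r\ge0:\Pi_C(r)\le\alpha\},\qquad \rho^*=\inf_{C\text{ valid}}\rho(C).$$

Thus $\rho(C)/\sqrt n$ is the worst-case $1-\alpha$ quantile of the maximum regret. Throughout, $\alpha\in(0,1/4)$ and $\delta\in(0,\alpha/2)$, and events concerning confidence sets are assumed measurable.

### 2.2. Basic assumptions

**Assumption M.** *Assumptions on the model*

(i) $\mathcal G$ is a fixed, pointwise measurable VC class, and $W_P$ attains its maximum on $\mathcal G$ for each $P\in\mathcal P$.

(ii) Assumptions D and N of Rai (2018) hold on $\mathcal P$ with common constants. They require unconfoundedness, strong overlap, bounded conditional moments of an order above two, bounded covariates with bounded density relative to a fixed measure, and rate and entropy conditions on the nuisance estimators.

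(iii) For each $g\in\mathcal H$, $P_{g,n}\in\mathcal P$ for all large $n$.

Let $Z_P$ be the tight centered Gaussian process with covariance $E_P[s_Gs_{G'}]$. Besides boundedness of these covariances, I use the following results from Theorems 1–3 of Rai (2018) and the proof of Theorem 1 there. The first two hold along every sequence $P_n\in\mathcal P$.

**(R1)** $\sqrt n(\hat W-W_{P_n})(G)=n^{-1/2}\sum_i s_G(Y_i,D_i,X_i)+o_{P_n}(1)$ uniformly in $G$. The bounded Lipschitz distance between this process and $Z_{P_n}$ tends to zero.

**(R2)** The bounded Lipschitz distance between the conditional law of $\hat Z_n$ and the law of $Z_{P_n}$ tends to zero in probability.

**(R3)** $\hat{\mathcal G}$ is valid.

### 2.3. Overview of the argument

In the limit experiment one observes $\tilde\theta=\theta+\zeta$, where $\zeta$ is standard normal. Policies are points $t$ of a set $T$, welfare is $\theta't$, and the maximum welfare is $h(\theta)=\max_{t\in T}\theta't$. The width is $w=Eh(\zeta)$.

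For the lower bound, draw $\theta$ from the standard normal distribution as well. The observation is then symmetric in $\theta$ and $\zeta$. A valid set must therefore contain, with probability $1-\alpha$, the policy that is optimal for $\zeta$. That policy is independent of $\theta$, so its mean regret is $Eh(\theta)=w$.

For the upper bound, suppose $h(\theta)$ has a confidence interval of length $\ell$. Keep the policies whose estimated welfare $\tilde\theta't$ is not significantly below its lower endpoint. Noise raises the estimated welfare of a policy by at most about $w$, so the maximum regret is at most about $w+\ell$. Rai's set behaves like this construction with $\ell=w$, the worst-case bias of the empirical maximum. The question is whether that bias can be removed, and the answer depends on the class.

### 2.4. Additional notation

From now on, $s_G$, the inner product $\langle\cdot,\cdot\rangle$ and $Z=Z_{P_0}$ refer to $P_0$. Let $\mathcal G_\eta=\{G:R_{P_0}(G)\le\eta\}$ and define

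$$\mathcal S=\bigcap_{\eta>0}\overline{\{s_G:G\in\mathcal G_\eta\}}\subset L^2(P_0),\qquad w=E\sup_{s\in\mathcal S}Z(s),\qquad\sigma=\operatorname{diam}\mathcal S,$$

where $Z$ is extended by continuity. If treatment has no effect under $P_0$, then $w=E\sup_{G\in\mathcal G}Z(G)$. I write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $z_u=\Phi^{-1}(u)$ and $c_\alpha=\sqrt{2\log(2/\alpha)}$.

## 3. Results

### 3.1. The lower bound

**Theorem 1.** Suppose Assumption M holds and $\sigma>0$. Let $C$ be such that for each $g\in\mathcal H$ there are nonrandom $G_n\in\mathcal G$ with $\liminf_nP_{g,n}(G_n\in C_n)\ge1-\alpha$. Then

$$\Pi_C(r)\ge1-\alpha-\exp\Big\{-\frac{(w-r)^2}{2\sigma^2}\Big\}\quad(0\le r<w),\qquad \Pi_C(r)\ge\Phi\Big(-\frac{2r}{\sigma}\Big)-\alpha\quad(r\ge0).$$

In particular, $\rho^*\ge\max\{w-c_\alpha\sigma,\ z_{1-2\alpha}\sigma/2\}$.

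**Remarks. 1.** The covered policy $G_n$ need not be optimal. The bound therefore persists if the target is changed to a nearly optimal policy, or to the maximizer over $\mathcal G$ of a smoothed or penalized criterion.

**2.** Rai reports the average maximum regret. Its normalized worst-case limit is at least $r\Pi_C(r)$ for every $r$, and hence at least $(1-\alpha-o(1))w$ as $\sigma/w\to0$.

### 3.2. The upper bound

**Theorem 2.** Under Assumption M, $\rho(\hat{\mathcal G})\le2w+2c_\alpha\sigma+\delta$. Consequently,

$$\rho^*\le\rho(\hat{\mathcal G})\le2\rho^*+4c_\alpha\sigma+\delta .$$

**Remark 3.** Since $\sigma\le2\rho^*/z_{1-2\alpha}$, Rai's set is always minimax up to $\delta$ and a factor that depends only on $\alpha$. That factor can be taken close to two when $\sigma/w$ is small. If $\mathcal S$ is a single point, then $w=\sigma=0$. The constants thus matter when many policies are tied up to sampling error.

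### 3.3. Sharpness under capacity constraints

I now consider the discrete covariates of Manski (2004), together with a capacity constraint as in Rai's application.

**Assumption C.** *Homogeneous cells*

(i) $X\in\{1,\dots,d\}$ and $\mathcal G=\{G\subset\{1,\dots,d\}:|G|\le k\}$, where $1\le k\le d$.

(ii) Under $P_0$, $X$ is uniform, $Y$ is bounded, and $m_1=m_0$.

(iii) Under $P_0$, $\operatorname{Var}(Y\mid D=1,X)/e(X)+\operatorname{Var}(Y\mid D=0,X)/(1-e(X))$ is a positive constant $v$. The unit of the outcome is chosen so that $v=d$.

Parts (ii) and (iii) restrict only the centering distribution. Validity is still required on all of $\mathcal P$.

**Theorem 3.** Suppose Assumptions M and C hold for each $d$, and let $d\to\infty$ with $\log k/\log d\to\beta\in[0,1]$. Then $\sigma=o(w)$ and the following hold.

(i) The minimax value satisfies

$$1+\frac{\sqrt{1-\beta}}{200}\le\liminf\frac{\rho^*}{w}\le\limsup\frac{\rho^*}{w}\le\min\Big\{1+7\sqrt{1-\beta},\ 2-\frac{\beta}{240}\Big\}.$$

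(ii) If $\beta<1/4$, then $\liminf\rho^*/w\ge1+(1-\sqrt\beta)/\sqrt{1-\beta}$.

(iii) If $k=o(d)$, then $\rho(\hat{\mathcal G})/w\to2$. If $k=d$, then $\liminf\rho(\hat{\mathcal G})/w\ge1.93$.

In particular, $\rho^*/w\to1$ if and only if $\beta=1$, and $\rho^*/w\to2$ if and only if $\beta=0$.

The ratio $\rho(\hat{\mathcal G})/\rho^*$ tends to one when $\beta=0$. It tends to two when $\beta=1$ and $k=o(d)$. Hence the coefficients of $w$ in Theorems 1 and 2 are both sharp, and so is the coefficient of $\rho^*$ in Theorem 2.

**Remark 4.** For $k=d$, $\rho^*\sim d/\sqrt{2\pi}\approx0.40d$. In the original units, the minimax maximum regret is $\sqrt{vd/(2\pi n)}$ to first order, and that of Rai's set is at least $1.93$ times as large. By comparison, the normalized expected regret of the plug-in policy is at most $d\max_x x\Phi(-x)\approx0.17d$. Theorem 1 therefore cannot be deduced from a lower bound for point estimation.

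## 4. Conclusion

Up to terms of the order of a standard error, no valid confidence set improves on the local worst-case maximum regret of Rai's set by more than a factor of two. For homogeneous cells, the strength of the capacity constraint decides whether that improvement is available.

Two questions remain open. I do not identify the limit of $\rho^*/w$ for $0<\beta<1$. I also do not locate $\rho^*$ between the two general bounds for threshold rules, linear scores or trees on continuous covariates. The improved set is designed to attain the asymptotic constant, and I make no claim about its performance for small $d$.

## Appendix A. Notation and definitions

I write $\mathrm e$ for Euler's number, $\phi_t$ for the $\mathcal N(0,t^2)$ density, and $W_{g,n}$ for $W_{P_{g,n}}$. Let $w_\eta=E\sup_{\mathcal G_\eta}Z$, and let $\sigma_\eta$ be the diameter of $\{s_G:G\in\mathcal G_\eta\}$.

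I use two standard Gaussian inequalities (Boucheron et al., 2013). First, a $\sigma$-Lipschitz function of a standard normal vector exceeds its mean by $u$ with probability at most $\exp(-u^2/2\sigma^2)$. The same bound holds for the lower tail, and for the supremum of a centered Gaussian process with variances at most $\sigma^2$. Second, $\operatorname{Var}f(\zeta)\le Ef'(\zeta)^2$ for a standard normal scalar $\zeta$.

**Lemma A.1.** Suppose Assumption M holds.

(i) The closure of $\mathcal H$ in $L^2(P_0)$ contains every $s_G$. For each $g\in\mathcal H$, uniformly in $G$,

$$\sqrt n\,(W_{g,n}-W_{P_0})(G)=\langle g,s_G\rangle+O(n^{-1/2}).$$

(ii) Under $P_{g,n}$, $\sqrt n(\hat W-W_{g,n})$ converges weakly to $Z$, and the conditional law of $\hat Z_n$ converges to that of $Z$ in probability.

(iii) Let $g_1,\dots,g_p\in\mathcal H$ be orthonormal, and write $P_{\theta,n}$ for $P_{g,n}$ with $g=\sum_i\theta_ig_i$. Let $J_n$ be statistics with values in a fixed finite set. There are a subsequence and a randomized function $J$ of $\tilde\theta\sim\mathcal N(\theta,I_p)$ such that, for every $\theta$, the law of $J_n$ under $P_{\theta,n}$ converges along the subsequence to the law of $J$ under $\theta$.

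(iv) $\mathcal S$ is nonempty and compact, and $w_\eta\downarrow w$ and $\sigma_\eta\downarrow\sigma$ as $\eta\downarrow0$.

*Proof.* (i) Each $s_G$ is a centered function of $X$ plus a function with conditional mean zero given $(D,X)$. Truncating and recentering these parts gives the first claim. Under $P_{g,n}$, the law of $X$ is multiplied by $1+g_x/\sqrt n$, and $m_j$ increases by $n^{-1/2}E_0[(Y-m_j)g_y\mid D=j,X]$. Substitution in $W$ gives the expansion. It is exact if $g_x=0$.

(ii) The log likelihood ratio of the sample is $n^{-1/2}\sum_ig(Y_i,D_i,X_i)-\langle g,g\rangle/2+o_{P_0}(1)$. Apply (R1) and (R2) at $P_0$, contiguity, Le Cam's third lemma (van der Vaart and Wellner, 1996, section 3.10), and (i).

(iii) Let $S_n$ be the vector of normalized sums of $g_1,\dots,g_p$. Along a subsequence, $(J_n,S_n)$ converges weakly under $P_0$ to some $(J,\tilde\theta)$ with $\tilde\theta\sim\mathcal N(0,I_p)$. By Le Cam's third lemma, the limit under $\theta$ has density $\exp(\theta'\tilde\theta-|\theta|^2/2)$ with respect to this law. The conditional law of $J$ given $\tilde\theta$ is thus free of $\theta$.

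(iv) Since $Z$ is tight, $\{s_G\}$ is totally bounded and $Z$ has continuous paths on its closure. The sets defining $\mathcal S$ are nested, nonempty and compact. The claims follow from this and dominated convergence. □

## Appendix B. Proof of main results

### Proof of Theorem 1

Fix $r\ge0$ and write $\Pi=\Pi_C(r)$. Both inequalities are trivial if $\Pi\ge1-\alpha$, so assume $\Pi<1-\alpha$. For each $g$ and all large $n$, the events $\{G_n\in C_n\}$ and $\{\sqrt nR_{P_{g,n}}(C_n)\le r\}$ then intersect. Hence $R_{P_{g,n}}(G_n)\le r/\sqrt n$, and $R_{P_0}(G_n)\to0$ by Lemma A.1(i).

Take orthonormal $g_1,\dots,g_p\in\mathcal H$, and let $t_G=(\langle g_i,s_G\rangle)_{i\le p}$. Let $T$ be the image of $\mathcal S$ under the same map, and put $h(\theta)=\max_{t\in T}\theta't$. Every point of $\mathcal S$ is a limit of scores of policies whose regret under $P_0$ tends to zero. Lemma A.1(i) therefore gives, uniformly in $G$,

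$$\sqrt n\,R_{P_{\theta,n}}(G)\ge h(\theta)-\theta't_G-O(n^{-1/2}).\tag{1}$$

Fix $\eta>0$. Partition $\mathcal G_\eta$ into finitely many parts on each of which $t_G$ varies by at most $\eta$. Choose a value $t_j$ of $t_G$ from part $j$. Let $J_n$ be the set of indices of the parts that meet $C_n$, and let $J$ be its limit from Lemma A.1(iii).

For each $\theta$, the covered policy $G_n$ lies in one part infinitely often along the subsequence. So there is an index $j(\theta)$ with

$$P_\theta(j(\theta)\in J)\ge1-\alpha.\tag{2}$$

Take the smallest such index. It is measurable in $\theta$ because $P_\theta(j\in J)$ is continuous in $\theta$. By (1),

$$P_\theta\big(h(\theta)-\theta't_j\le r+\eta|\theta|\text{ for all }j\in J\big)\ge1-\Pi.\tag{3}$$

Let $U,V$ be independent $\mathcal N(0,I_p)$ vectors, and compute $J$ from $\tilde\theta=U+V$. Apply (2) conditionally on $V$, with $\theta=V$. Apply (3) conditionally on $U$, with $\theta=U$. Together these give

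$$P\big(h(U)-U't_{j(V)}\le r+\eta|U|\big)\ge1-\alpha-\Pi .$$

Since $V$ is independent of $U$, the same inequality holds for some fixed $t_j$. Let $\eta\to0$. A subsequence of these points converges to some $t\in T$, and Fatou's lemma yields

$$P\big(h(U)-U't\le r\big)\ge1-\alpha-\Pi.\tag{4}$$

The function $h(U)-U't$ is $\sigma$-Lipschitz and has mean $Eh(U)$. If $r<Eh(U)$, the left side of (4) is at most $\exp\{-(Eh(U)-r)^2/2\sigma^2\}$. Also, some $\bar t\in T$ satisfies $|\bar t-t|\ge\operatorname{diam}(T)/2$, and $h(U)-U't\ge U'(\bar t-t)$. So the left side of (4) is also at most $\Phi(2r/\operatorname{diam}T)$.

By Lemma A.1(i) and (iv), the span of the $g_i$ can approximate $\mathcal S$ uniformly. Then $\operatorname{diam}T\to\sigma$. Approximating $w$ by the expected maximum over a finite subset of $\mathcal S$ shows that $\liminf Eh(U)\ge w$. This proves both inequalities.

A valid set satisfies the hypothesis of the theorem. One of the inequalities gives $\Pi_C(r)>\alpha$ whenever $r<w-c_\alpha\sigma$ or $r<z_{1-2\alpha}\sigma/2$, which proves the last claim. □

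### Proof of Theorem 2

Fix $g\in\mathcal H$ and $\eta>0$, and work under $P_{g,n}$. Write $Z_n=\sqrt n(\hat W-W_{g,n})$.

Since $\hat\psi_G\le2\|\hat Z_n\|_\infty$, the critical values are $O_P(1)$ uniformly in $G$. For $G\notin\mathcal G_\eta$, $\sup\hat W-\hat W(G)\ge\eta-o_P(1)$ uniformly. Hence $\hat{\mathcal G}\subset\mathcal G_\eta$ with probability approaching one.

On the event $2\|\hat W-W_{P_0}\|_\infty+2\epsilon_n\|\hat Z_n\|_\infty<\eta$, whose probability tends to one, the supremum of $\hat W+\epsilon_n\hat Z_n$ may be restricted to $\mathcal G_\eta$. On that event,

$$\hat\psi_G\le\sup_{\mathcal G_\eta}\hat Z_n-\hat Z_n(G).$$

For $G\in\mathcal G_\eta$, Gaussian concentration gives

$$P\Big(\sup_{\mathcal G_\eta}Z-Z(G)>w_\eta+c_\alpha\sigma_\eta\Big)\le\alpha/2<\alpha-\delta.\tag{5}$$

The functionals in (5) are all 2-Lipschitz in the supremum norm. By Lemma A.1(ii), with probability approaching one, $\hat c_G\le w_\eta+c_\alpha\sigma_\eta+\eta$ for all $G\in\mathcal G_\eta$.

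Let $G_n$ maximize $W_{g,n}$, so that $G_n\in\mathcal G_\eta$ for large $n$. For $G\in\hat{\mathcal G}\cap\mathcal G_\eta$,

$$\sqrt nR_{P_{g,n}}(G)=\sqrt n\{\hat W(G_n)-\hat W(G)\}+Z_n(G)-Z_n(G_n)\le\hat c_G+\delta+\sup_{\mathcal G_\eta}Z_n-Z_n(G_n).$$

By (5) and Lemma A.1(ii), the last difference is at most $w_\eta+c_\alpha\sigma_\eta+\eta$ with probability at least $1-\alpha/2-o(1)$. Hence $\rho(\hat{\mathcal G})\le2(w_\eta+c_\alpha\sigma_\eta+\eta)+\delta$. Let $\eta\to0$. The second claim follows from (R3) and Theorem 1, or trivially if $\sigma=0$. □

### Proof of Theorem 3

Put $L=\log d$ and $a=\sqrt{2\log(d/k)}$. For $\theta\in\mathbb R^d$, let $\theta(G)=\sum_{j\in G}\theta_j$ and $h(\theta)=\max_{|G|\le k}\theta(G)$. Then

$$h(\theta)\le k\lambda+\sum_j(\theta_j-\lambda)^+\qquad\text{for all }\lambda\ge0,\tag{6}$$

with equality at $\lambda(\theta)$, the positive part of the $k$th largest coordinate.

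By Assumption C, the functions

$$g_j=s_{\{j\}}-s_\emptyset=1\{X=j\}\Big\{\frac{D(Y-m_1)}e-\frac{(1-D)(Y-m_0)}{1-e}\Big\}$$

are orthonormal elements of $\mathcal H$ with zero $g_x$ component. Also $s_G=s_\emptyset+\sum_{j\in G}g_j$. Thus $w=Eh(\zeta)$ for $\zeta\sim\mathcal N(0,I_d)$, and $\sigma\le\sqrt{2k}$. Under $P_{\theta,n}$, the normalized regret of $G$ is exactly $h(\theta)-\theta(G)$. Lemma B.1 below gives $\sigma=o(w)$.

**Step 1: lower bounds.** For $\beta=1$, apply Theorem 1. Suppose $\beta<1$, so that $k=o(d)$ and $w\sim ka$. Let $C$ be valid and $r>\rho(C)$. Apply Lemma A.1(iii) to $J_n=C_n$. For every $\theta$, the limit set $J$ contains any given maximizer of $\theta(G)$ with probability at least $1-\alpha$. Its maximum regret is at most $r$ with probability at least $1-\alpha$.

Split the cells into two blocks, of sizes $\lfloor d/2\rfloor$ and $d'=\lceil d/2\rceil$. Take $Q_0,Q_1$ and $\mu$ from Lemma B.2. For $i=0,1$, let $\vartheta^i\sim Q_i^{d'}$, and let $\zeta^i$ be standard normal and independent of $\vartheta^i$. By Lemma B.2(a), the two pairs can be coupled so that $\vartheta^0+\zeta^0=\vartheta^1+\zeta^1$ with probability approaching one. Let $U,V$ be independent standard normal vectors on the first block, independent of these pairs. Fix $\varepsilon\in(0,1)$, put $\lambda=(1-\varepsilon)a$, and define

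$$\theta^1=(U,\ \lambda+\vartheta^1),\qquad\theta^0=(V,\ \lambda+\vartheta^0).$$

Add the noise $(V,\zeta^1)$ to $\theta^1$ and the noise $(U,\zeta^0)$ to $\theta^0$. The two observations coincide with probability approaching one. Let $G^0$ be the first maximizer of $\theta^0(G)$ in a fixed ordering. Use coverage at $\theta^0$ and the regret bound at $\theta^1$, with the same auxiliary randomization. This gives

$$P\big(h(\theta^1)-\theta^1(G^0)\le r\big)\ge1-2\alpha-o(1).\tag{7}$$

With probability approaching one, at least $k$ coordinates of $V$ exceed $\lambda$, by Lemma B.1. Then $G^0$ has exactly $k$ cells, each with $\theta^0_j>\lambda$. By Lemma B.2(b) and Markov's inequality, the number $m$ of these cells in the second block is $o_P(k)$. The policy $G^0$ is independent of $U$. So its $k-m$ cells in the first block contribute $O_P(\sqrt k)$ to $\theta^1(G^0)$.

By Lemma B.2(c), with probability approaching one at least $k$ cells of the second block have $\theta_j^1=\lambda+\mu$. At least $k-m$ of them lie outside $G^0$. Substituting them for the first-block cells of $G^0$ shows that

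$$h(\theta^1)-\theta^1(G^0)\ge(k-m)(\lambda+\mu)-O_P(\sqrt k).$$

Together with (7), this gives $r\ge(1-o(1))k(\lambda+\mu)$, uniformly over $C$. Since $\varepsilon$ is arbitrary, $\liminf\rho^*/w\ge1+\lim\mu/a$. Lemma B.2 and $48\sqrt2\,\mathrm e<200$ now give (ii) and the lower bound in (i).

**Step 2: a confidence set in the Gaussian experiment.** Suppose $\beta>0$. Take $\eta,y$ satisfying the conditions of Lemma B.3, and let $\hat H$ be the estimator given there. Fix $\omega>0$ and define

$$J(\tilde\theta)=\{G:\tilde\theta(G)\ge\hat H-ky-k\omega\}.$$

A given maximizer $G$ of $\theta(G)$ has $\tilde\theta(G)=h(\theta)+O_P(\sqrt k)$. Hence it belongs to $J$ with probability approaching one. Every $G\in J$ satisfies

$$\theta(G)\ge\tilde\theta(G)-h(\zeta)\ge\hat H-ky-k\omega-h(\zeta),$$

and $h(\zeta)=w+O_P(\sqrt k)$. So there is $\Delta_d\to0$, free of $\theta$, that bounds both the noncoverage probability and the probability that the maximum regret of $J$ exceeds $w+ky+3k\omega$.

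**Step 3: return to the sample.** Let $\tau_j(P)=W_P(\{j\})-W_P(\emptyset)$, and let $\hat\tau_j$ be its estimator from $\hat W$. For every $P$, $W_P(G)-W_P(\emptyset)=\sum_{j\in G}\tau_j(P)$. The vector $(\hat Z_n(\{j\})-\hat Z_n(\emptyset))_j$ is conditionally $\mathcal N(0,\hat\Sigma)$, which defines $\hat\Sigma$. Let $\hat b$ be the smallest positive multiple of $\omega$ with $\hat b^2\ge\lambda_{\max}(\hat\Sigma)+\omega^2$. Draw an independent $\zeta^*\sim\mathcal N(0,I_d)$, and set

$$\tilde\theta_n(b)=b^{-1}\{\sqrt n\,\hat\tau+(b^2I-\hat\Sigma)^{1/2}\zeta^*\},\qquad C_n=J(\tilde\theta_n(\hat b)).$$

Fix $d$ and a sequence $P_n\in\mathcal P$. By (R1) and (R2), every subsequence has a further subsequence along which $\sqrt n(\hat\tau-\tau(P_n))$ converges weakly to some $\mathcal N(0,\Sigma)$ and $\hat\Sigma\to\Sigma$ in probability. With probability approaching one, $\hat b$ then lies in a nonrandom set of at most two values. Each of them satisfies $b^2I-\Sigma\succeq\omega^2I$.

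Fix one such $b$. Given the data, $\tilde\theta_n(b)-\sqrt n\tau(P_n)/b$ has a normal density. On the event $b^2I-\hat\Sigma\succeq\omega^2I/2$, this density at each point is a bounded continuous function of $\sqrt n(\hat\tau-\tau(P_n))$ and $\hat\Sigma$. Its expectation on that event therefore converges pointwise to the $\mathcal N(0,I_d)$ density. By Scheffé's lemma, the convergence holds in total variation.

Step 2 applies at $\theta=\sqrt n\tau(P_n)/b$ because it is uniform in $\theta$. A union bound over the two values of $b$ shows that $C$ is valid once $2\Delta_d\le\alpha$. Along $P_{g,n}$ we have $\Sigma=I$, so $\hat b\le1+2\omega$ with probability approaching one. Thus, for large $d$,

$$\rho^*\le\rho(C)\le(1+2\omega)(w+ky+3k\omega).$$

Since $k=O(w)$ and $\omega$ is arbitrary,

$$\limsup\rho^*/w\le1+\limsup ky/w.\tag{8}$$

**Step 4: choice of $\eta$ and $y$.** Here $B$ and $t$ are as in Lemma B.3.

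Suppose $\beta>4/5$. Take $\eta=1$ and $y=\mathrm e\{\log(d/k)+2\log B\}/B$, where $B^2=(\log k)/8$. The two expressions in (9) are at most $1/B$ and $dk^{-5/4}$, so both tend to zero. Moreover,

$$y=a\,\frac{\mathrm ea}{2B}+o(1),\qquad\frac{\mathrm ea}{2B}\to2\mathrm e\sqrt{\frac{1-\beta}\beta}\le7\sqrt{1-\beta}.$$

Lemma B.1 and (8) give $\limsup\rho^*/w\le1+7\sqrt{1-\beta}$, including when $\beta=1$. For $\beta\le4/5$, this bound exceeds two and follows from Theorem 2.

Suppose $0<\beta<1$. Take $\eta=\beta/120$ and $y=a\sqrt{1-\eta}$. Since $(1-\eta)/(1+\eta)\ge1-2\eta$,

$$(d/k)\exp(-y^2/2t^2)\le d^{\,2(1-\beta)\eta+o(1)}.$$

The second condition in (9) holds because $2\eta<\beta/4$. The first holds because

$$\frac{yB}{\mathrm eL}\to\frac{\sqrt{(1-\beta)\eta\beta}}{2\mathrm e}\sqrt{\frac{2(1-\eta)}{1+\eta}}\ge\frac{\sqrt{120}}{2\mathrm e}(1-\beta)\eta>2(1-\beta)\eta .$$

By (8), $\limsup\rho^*/w\le1+\sqrt{1-\eta}\le2-\beta/240$. At $\beta=0$ this bound follows from Theorem 2, and at $\beta=1$ from the preceding case. This completes (i).

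**Step 5: Rai's set.** Fix $d$ and $\theta$. Under $P_{\theta,n}$, $\sqrt n\hat\tau$ converges weakly to $\tilde\theta=\theta+\zeta$. Differences of $\hat W$ are $O_P(n^{-1/2})=o_P(\epsilon_n)$, so $\hat\psi_G=\max\hat Z_n-\hat Z_n(G)+o_P(1)$. Gaussian concentration then gives $\hat c_G\ge w-c_\alpha\sigma-o_P(1)$ for every $G$. By the portmanteau theorem, $\rho(\hat{\mathcal G})\ge r$ if, with probability above $\alpha$, some $G$ satisfies

$$h(\tilde\theta)-\tilde\theta(G)<w-c_\alpha\sigma\qquad\text{and}\qquad h(\theta)-\theta(G)>r .$$

Suppose $k=o(d)$, and fix $\varepsilon\in(0,1)$. Set $\theta_j=(2-\varepsilon)a$ for $j\le k$ and $\theta_j=0$ otherwise. Inequality (6) with $\lambda=a$ gives $h(\tilde\theta)\le(2-\varepsilon)ka+O_P(k)$. Let $G$ consist of the $k$ cells $j>k$ with the largest $\tilde\theta_j$. By Lemma B.1, $\tilde\theta(G)\ge(1-\varepsilon/2)ka$ with probability approaching one. Then

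$$h(\tilde\theta)-\tilde\theta(G)\le(1-\varepsilon/2)ka+O_P(k),$$

which is below $w-c_\alpha\sigma\sim ka$ with probability approaching one. The regret of $G$ is $(2-\varepsilon)ka$. With Theorem 2, this proves $\rho(\hat{\mathcal G})/w\to2$.

Suppose $k=d$, so that $w/d=\phi(0)>0.398$. Set $\theta_j=-1.75$ for all $j$, and let $G=\{j:\tilde\theta_j>-1.6\}$. By the law of large numbers,

$$d^{-1}\{h(\tilde\theta)-\tilde\theta(G)\}\to1.75\{\Phi(1.75)-\Phi(0.15)\}-\phi(0.15)+\phi(1.75)<0.393,$$

$$d^{-1}\{h(\theta)-\theta(G)\}\to1.75\,\Phi(-0.15)>0.7706>1.93\,\phi(0).$$

This proves (iii). □

### Proof of Lemmas

The notation is that of the proof of Theorem 3. All limits are taken as $d\to\infty$.

**Lemma B.1.** We have $k(1+a)=O(w)$ and $\sigma=o(w)$. If $k=o(d)$, then $w\sim ka$. In that case, for each $\varepsilon\in(0,1)$, at least $k$ of any $\lfloor d/2\rfloor$ independent standard normal variables exceed $(1-\varepsilon)a$ with probability approaching one.

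*Proof.* Suppose $k=o(d)$. The number of exceedances is binomial, and its mean divided by $k$ is of order $(d/k)\Phi(-(1-\varepsilon)a)\to\infty$. This proves the last claim and gives $w\ge(1-o(1))ka$. By (6), $w\le ka+d\phi(a)\le k(a+1)$.

For any $k$, $w\ge kE\zeta_1^+=k\phi(0)$. Passing to subsequences on which $k/d$ converges gives $k(1+a)=O(w)$. Finally, $\sigma\le\sqrt{2k}$ and $\sqrt k(1+a)\to\infty$. □

**Lemma B.2.** Let $\beta<1$. There are $\mu>0$ and probability measures $Q_0,Q_1$ on $\mathbb R$, depending on $d$, such that $\mu/a\to\sqrt{1-\beta}/(48\sqrt2\,\mathrm e)$ and:

(a) the total variation distance between $(Q_0*\phi)^{d'}$ and $(Q_1*\phi)^{d'}$ tends to zero;

(b) $d\,Q_0((0,\infty))=o(k)$;

(c) $d\,Q_1(\{\mu\})/k\to\infty$.

If $\beta<1/4$, (a)–(c) can also be obtained with $\mu/a$ tending to any given $x\in(0,(1-\sqrt\beta)/\sqrt{1-\beta})$.

*Proof.* Put $j=\lfloor\frac13\log(d/k)\rfloor$, $B=2\sqrt L$ and $\mu=j/(8\mathrm eB)$. Then $\mu/a$ has the stated limit. Let $x_i=-i\mu/j$ for $0\le i<j$, and let $\ell_i$ be the value at $\mu$ of the $i$th Lagrange basis polynomial for these nodes. Define the signed measure $\nu=\delta_\mu-\sum_i\ell_i\delta_{x_i}$, which has total mass zero. Since $|\ell_i|\le(2j)^{j-1}/\{i!(j-1-i)!\}$, its total variation norm satisfies

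$$\|\nu\|\le1+4^{j-1}j^j/j!\le(4\mathrm e)^j\le(d/k)^{4/5}.$$

For smooth $f$, $\int f\,d\nu$ is an interpolation error. By the Hermite–Genocchi formula for divided differences, there is a probability measure $M$ with

$$\int f\,d\nu=\frac{\prod_i(\mu-x_i)}{j!}\int f^{(j)}dM .$$

Fix an even Schwartz function $K_1$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K(x)=BK_1(Bx)$. Bernstein's inequality for functions with spectrum in $[-2B,2B]$ gives $\|K^{(j)}\|_1\le(2B)^j\|K_1\|_1$ (Boas, 1954, chapter 11). Therefore

$$\|\nu*K\|_1\le\frac{(2\mu)^j(2B)^j}{j!}\|K_1\|_1\le\Big(\frac{4\mathrm e\mu B}{j}\Big)^j\|K_1\|_1=2^{-j}\|K_1\|_1 .$$

Let $\tilde\nu=\nu-(\nu*K)(x)\,dx$. Its positive and negative parts $\tilde\nu^\pm$ have the same mass, say $m$. Put $q=jk/d$. Then $q\|\nu\|\to0$ and $qm\to0$, so for large $d$ we may define

$$Q_1=q\tilde\nu^++(1-qm)\delta_0,\qquad Q_0=q\tilde\nu^-+(1-qm)\delta_0 .$$

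We have $Q_1(\{\mu\})=q$, which gives (c). The only atom of $\nu$ on $(0,\infty)$ is positive. So $Q_0((0,\infty))\le q\|\nu*K\|_1=O(j2^{-j}k/d)$, which gives (b).

For (a), let $F=\phi-K*\phi$. Its Fourier transform vanishes on $[-B,B]$. Elsewhere, the transform and its derivative are $O(|\xi|\exp(-\xi^2/2))$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|F\|_1=O(\|F\|_2+\|xF\|_2)=O(B\exp(-B^2/2))=o(1/d).$$

Hence $\|Q_1*\phi-Q_0*\phi\|_1=q\|\nu*F\|_1\le q\|\nu\|\,\|F\|_1=o(1/d)$. Subadditivity of total variation over products gives (a).

For the last claim, I use the following result of Ingster (1997); see also Donoho and Jin (2004). Let $0<\beta'<1/4$ and $0<r_0<(1-\sqrt{\beta'})^2$, and put $q=(d')^{\beta'-1}$ and $\mu=\sqrt{2r_0\log d'}$. Then (a) holds for $Q_0=\delta_0$ and $Q_1=(1-q)\delta_0+q\delta_\mu$. Take $r_0=x^2(1-\beta)$, and take $\beta'>\beta$ close enough to $\beta$. Then (b) and (c) are immediate, and $\mu/a\to x$. □

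**Lemma B.3.** Let $\beta>0$ and fix $\eta\in(0,1]$. Put $t^2=1+\eta$ and $B^2=\eta\log k/(4t^2)$. Suppose $y=O(\sqrt L)$, $yB\ge2\mathrm e$ for large $d$, and

$$\frac dk\,B\exp\Big(-\frac{yB}{\mathrm e}-\frac{y^2}{2t^2}\Big)\to0,\qquad\frac d{k^{5/4}}\exp\Big(-\frac{y^2}{2t^2}\Big)\to0.\tag{9}$$

Then there is a function $\hat H$ of $\tilde\theta\sim\mathcal N(\theta,I_d)$ such that

$$h(\theta)-o(k)\le\hat H\le h(\theta)+ky+o(k)$$

with probability approaching one. The probability and the $o(k)$ terms are uniform over $\theta\in\mathbb R^d$.

*Proof.* Let $m=\lfloor yB/(2\mathrm e)\rfloor$. Let $\Lambda$ have the symmetric density

$$p(x)=c_0^{-1}\phi_t(x)\Big\{\frac{\sin(Bx/2m)}{Bx/2m}\Big\}^{2m}.$$

The last factor equals $E\cos(\xi x)$, where $\xi$ is a sum of $2m$ independent uniform variables on $[-B/2m,B/2m]$. In particular $|\xi|\le B$. The factor lies in $[0,1]$, and it is at least $\cos1$ for $|x|\le1/B$. So $1\le c_0^{-1}=O(B)$. For $x\ge y$ the factor is at most $\exp(-2m)$. Therefore

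$$E(\Lambda-y)^+=O\big(B\exp(-yB/\mathrm e-y^2/2t^2)\big)=o(k/d).\tag{10}$$

Comparison of Fourier transforms shows that $p=\phi*\kappa$, where

$$\kappa(x)=c_0^{-1}\phi_{\sqrt\eta}(x)\,E\big[\exp(t^2\xi^2/2\eta)\cos(t^2\xi x/\eta)\big].$$

Hence $|\kappa|\le M\phi_{\sqrt\eta}$ with $M=c_0^{-1}k^{1/8}$. Put $\gamma=k^{-1/4}$ and

$$f(x)=\int(x+u)^+\kappa(u)\,du+\gamma\,\Phi(x/\sqrt\eta).$$

The first term has derivative at most $M\Phi(x/\sqrt\eta)$ in absolute value. Also $E\Phi((x+\zeta_1)/\sqrt\eta)=\Phi(x/t)$. Applying the Gaussian variance inequality to the first term, and bounding the variance of the second by its second moment, gives

$$Ef(x+\zeta_1)=E(x+\Lambda)^++\gamma\Phi(x/t),\qquad\operatorname{Var}f(x+\zeta_1)\le4M^2\Phi(x/t).$$

For $\lambda\ge0$, define

$$\hat H(\lambda)=k\lambda+\sum_jf(\tilde\theta_j-\lambda),$$

$$H(\lambda)=k\lambda+\sum_jE(\theta_j-\lambda+\Lambda)^+,\qquad N(\lambda)=\sum_j\Phi\Big(\frac{\theta_j-\lambda}t\Big).$$

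Then $\hat H(\lambda)$ has mean $H(\lambda)+\gamma N(\lambda)$ and variance at most $4M^2N(\lambda)$. By Chebyshev's inequality,

$$H(\lambda)-k^{3/4}\le\hat H(\lambda)\le H(\lambda)+2\gamma N(\lambda)+k^{3/4}\tag{11}$$

fails with probability at most

$$\frac{4M^2N(\lambda)}{(\gamma N(\lambda)+k^{3/4})^2}\le\frac{M^2}{\gamma k^{3/4}}=O(B^2k^{-1/4}).$$

Let $\hat H$ be the minimum of $\hat H(\lambda)$ over the nonnegative multiples of $1/L$ within distance $L$ of $\lambda(\tilde\theta)$. With probability approaching one, $|\lambda(\tilde\theta)-\lambda(\theta)|\le\|\zeta\|_\infty\le2\sqrt L$. In that case all the grid points used belong to a nonrandom set of $O(L^2)$ points. Since $\beta>0$, a union bound shows that (11) holds at all of them with probability approaching one.

By Jensen's inequality and (6), $H(\lambda)\ge h(\theta)$. Thus $\hat H\ge h(\theta)-k^{3/4}$.

For large $d$, the grid points used include some $\lambda\in[\lambda(\theta)+y,\ \lambda(\theta)+y+1/L]$. At this point,

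$$(\theta_j-\lambda+\Lambda)^+\le(\theta_j-\lambda(\theta))^++(\Lambda-y)^+ .$$

The equality case of (6), together with (10), gives $H(\lambda)\le h(\theta)+ky+o(k)$. At most $k$ coordinates of $\theta$ exceed $\lambda(\theta)$, so $N(\lambda)\le k+d\Phi(-y/t)$. By (9), $\gamma N(\lambda)=o(k)$. The upper bound in (11) completes the proof. □

## References

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*, 133–161.

Bastani, H., O. Bastani, and S. Chen (2026). A hierarchy of policy learning problems. arXiv:2607.03385.

Berger, R. L. (1979). Minimax subset selection for loss measured by subset size. *The Annals of Statistics 7*, 1333–1338.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics 12*, 3713–3735.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

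Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics 39*, 1012–1041.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics 32*, 962–994.

Gupta, S. S. (1965). On some multiple decision (selection and ranking) rules. *Technometrics 7*, 225–245.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *The Annals of Statistics 30*, 498–527.

Kim, I. and A. Ramdas (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

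Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Li, Z., H. Nassif, and A. Luedtke (2024). Estimation of subsidiary performance metrics under optimal policies. arXiv:2401.04265.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica 72*, 1221–1246.

Ponomarev, K. and V. Semenova (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

Rai, Y. (2018). Statistical inference for treatment assignment policies. Job market paper, University of Wisconsin-Madison.

Takatsu, K. and A. K. Kuchibhotla (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

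van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
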